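# Sparsity estimation from noisy compressive projections: an exact mixture model and the order-optimal number of measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, how many noisy linear measurements are needed to estimate the sparsity degree $k$ of a signal in $\mathbb R^n$. The non-zero entries have magnitude at least a known $\lambda$, and $K_0\le k\le K$. The noise is Gaussian with variance $\sigma^2$, and the sensing matrix is any non-adaptive random matrix whose entries have average power at most one. We show that relative error $\epsilon$ with failure probability $\delta$ takes

$$\Theta\left(\frac{\log(1/\delta)}{\epsilon^2}\left(\log\frac{2K}{K_0}+\frac{\sigma^2}{\lambda^2K_0}\right)\right)$$

measurements, provided that $\epsilon\le1/100$, $\delta\le1/16$, $2K_0\le K\le n$ and $K_0\ge5\epsilon^{-2}\log(1/\delta)$.

The upper bound uses sparse matrices whose non-zero entries have a compactly supported characteristic function. Reduced modulo a suitable period, the measurements then follow a two-component mixture exactly. This extends the noise-free guarantee of Ravazzi, Fosson, Bianchi and Magli to every noise level. If moreover $K=2K_0$ and $n\ge\sigma^2/\lambda^2$, we show that matrices with independent centered entries of variance at most one lose exactly a logarithmic factor at low signal-to-noise ratio.

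**Keywords:** Sparsity estimation, Compressed sensing, Sparse random matrices, Mixture models, Minimax lower bounds

## 1 Introduction

In compressed sensing, a signal with $k$ non-zero entries is reconstructed from a number of linear measurements that grows with $k$. Both the size of the acquisition and the tuning of the decoder depend on this parameter, which is often unknown. It is therefore useful to estimate $k$ first, from far fewer measurements than reconstruction would take.

With exact measurements, one can apply a sparse random matrix and count the zero outputs. Noise removes these zeros, and a row that meets the support may produce an output smaller than the noise. This paper determines what that ambiguity costs.

### 1.1 Related work

The zero-counting estimator appears in [2]. Ravazzi, Fosson, Bianchi and Magli [1] prove an exponential error bound for it and deduce consistency, in the absence of noise. For noisy data, they approximate the measurements by a two-component Gaussian mixture and fit it by expectation-maximization. They bound the approximation error, but prove no error bound for the resulting estimator. A recent mixture-based method for sparse binary matrices is given in [3].

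Lopes [4, 5] applies empirical characteristic functions to noisy stable projections and estimates norm-ratio surrogates of sparsity at the rate $m^{-1/2}$. These surrogates approximate $k$ when the dynamic range is controlled, and the stable matrices needed for this have infinite variance. Carpentier and Verzelen [6] study sparsity testing with a dense Gaussian design. Deterministic designs are treated in [7].

In data streams, $O(\epsilon^{-2}\log n)$ noise-free linear counters estimate the support size with constant confidence, by subsampling at geometrically spaced rates [8, 9]. For non-adaptive group tests, $\Omega(\log(K/K_0))$ tests are necessary for a constant-factor estimate [10]. Group tests are weaker than real measurements, so that bound does not apply here.

Several of our tools have precedents. Cosine statistics are used for sparsity-related functionals in [5, 11, 12]. Uniformity modulo a period through zeros of a characteristic function is the principle of dithering [13], and the kernel we use is Bohman's [14]. Our lower bounds draw on moment-matched priors [15], on signals with widely separated amplitudes [16], and on averaging over scales [10].

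### 1.2 Our contribution

We strengthen the main guarantee of [1] in three ways.

1. We replace the Gaussian non-zero entries of the matrix by band-limited ones of the same variance. Given a lower bound $\lambda$ on the non-zero amplitudes, the folded measurements follow an exact two-component mixture. The error bound of [1, Theorem 2] then holds in noise, with an explicit factor in the exponent (Theorem 1).
2. We give a scheme that needs only a range $[K_0,K]$ for $k$, the value of $\lambda$, and a bound on the variance of the centered i.i.d. noise (Theorem 2). Under Gaussian noise and the parameter conditions in the abstract, no non-adaptive matrix of the same power and no estimator can improve on it by more than a constant factor (Theorem 3).
3. Under the same conditions, with $K=2K_0$ and $n\ge\sigma^2/\lambda^2$, we find the optimal order among matrices with independent centered entries, a class that includes those of [1] (Theorem 4).

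The noise term of the lower bound comes from a transport argument. It applies to arbitrary matrices, including those with strongly correlated rows, and to estimators that know the matrix.

### 1.3 Outline of the paper

Section 2 fixes notation and recalls the results of [1]. Section 3 formulates the problem. Section 4 introduces the ensemble and the basic estimator, and Section 5 treats the optimal number of measurements. Sections 6 and 7 discuss the results. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

We write $\|x\|_0$ for the number of non-zero entries of $x$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. The $j$th column of $A$ is $a_j$. The Kullback–Leibler divergence is $D(\cdot\|\cdot)$ and the quadratic Wasserstein distance is $W_2$. Logarithms are natural unless a base is shown.

The letters $c,C$ denote positive constants that may change between occurrences and are universal unless stated otherwise. We write $u\asymp v$ if $cv\le u\le Cv$. The relative error of an estimate is $e(k,\hat k)=|\hat k-k|/k$.

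### 2.2 Sparsity estimation using sparse random projections

In the $\gamma$-sparsified Gaussian ensemble, the entries are independent, equal to $0$ with probability $1-\gamma$, and $\mathcal N(0,1/\gamma)$ otherwise. Put

$$p_k=1-(1-\gamma)^k,\qquad \psi=\gamma k,\qquad \xi_k=(1-p_k)\big(1-(1-p_k)^\epsilon\big).$$

For $m$ noise-free measurements, the zero-counting estimator $\hat k_o$ satisfies [1, Theorem 2]

$$\mathbb P\big(e(k,\hat k_o)>\epsilon\big)\le2e^{-2m\xi_k^2}.\tag{1}$$

The bound is strongest when $\psi$ is of order one.

In noise, the Kolmogorov distance to a two-component Gaussian mixture is at most $C(\lambda_{\max}/\lambda_{\min})^4(\psi+\psi^2)$, where $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme non-zero amplitudes [1, Corollary 1]. This bound depends on the dynamic range, and it does not vanish when $\psi$ is of order one.

## 3 Sparsity estimation problem: mathematical formulation

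We observe

$$y=Ax+\eta\in\mathbb R^m,$$

where $\eta$ has i.i.d. entries and is independent of $A$. For integers $1\le K_0\le K\le n$ and $\lambda>0$, the signal class is

$$\mathcal X=\{x\in\mathbb R^n:\ K_0\le\|x\|_0\le K,\ \ |x_j|\ge\lambda\text{ whenever }x_j\ne0\}.$$

The amplitudes have no upper bound.

A *scheme* consists of a random matrix $A$, drawn independently of $x$, and a possibly randomized estimator $\hat k(A,y)$. We impose the power constraint

$$\mathbb E\|A\|_F^2\le mn,\tag{2}$$

which is the normalization of the ensemble in Section 2.2. Without a constraint, the noise could be made negligible by rescaling $A$.

A scheme is *$(\epsilon,\delta)$-accurate* if

$$\mathbb P\big(e(\|x\|_0,\hat k)>\epsilon\big)\le\delta\qquad\text{for every }x\in\mathcal X.$$

For $\eta\sim\mathcal N(0,\sigma^2I)$, let $m^\star$ be the least $m$ for which such a scheme exists. The smallest signal-to-noise ratio in the class is

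$$S=\lambda^2K_0/\sigma^2,$$

with $S=\infty$ if $\sigma=0$.

## 4 Method: a single matrix density

### 4.1 An exact two-component mixture

Let $g(u)=\sqrt2\cos(\pi u)$ for $|u|\le1/2$, and $g(u)=0$ otherwise. Since $g$ is even and $\int g^2=1$, the convolution $\varphi=g*g$ is the characteristic function of a symmetric random variable $\zeta$. Its density is

$$\frac{4\pi\cos^2(s/2)}{(\pi^2-s^2)^2},$$

and its variance is $\int(g')^2=\pi^2$. We use the properties

$$0\le\varphi\le1,\qquad1-\varphi(u)\le\pi^2u^2/2,\qquad\varphi(u)=0\ \text{ for }|u|\ge1.$$

In the *$\gamma$-sparsified band-limited ensemble*, the entries are independent, equal to $0$ with probability $1-\gamma$, and distributed as $\zeta/(\pi\sqrt\gamma)$ otherwise. They are centered and have variance one. Set

$$t=\pi\sqrt\gamma/\lambda.$$

**Proposition 1.** *Let $A$ be drawn from this ensemble, and let $x$ have $k$ non-zero entries, each of magnitude at least $\lambda$. For any noise law, $y_i\bmod 2\pi/t$ has distribution*

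$$(1-p_k)\,\mathrm{Law}(\eta_1\bmod2\pi/t)+p_k\,\mathrm{Uniform}[0,2\pi/t).\tag{3}$$

*In particular, $\mathbb E\cos(ty_i)=\nu(1-\gamma)^k$, where $\nu=\mathbb E\cos(t\eta_1)$.*

Thus the law of the folded measurements depends on the signal only through $k$.

### 4.2 Sparsity estimation via the folded measurements

Suppose that $\nu$ is known and positive. Define

$$\hat C=\frac1m\sum_{i=1}^m\cos(ty_i),\qquad\hat k=\frac{\log(\hat C/\nu)}{\log(1-\gamma)},\tag{4}$$

with $\hat k=0$ if $\hat C\le0$.

**Theorem 1.** *Under the assumptions of Proposition 1, with $k\ge1$ and $\nu>0$, for every $\epsilon>0$,*

$$\mathbb P\big(e(k,\hat k)>\epsilon\big)\le2e^{-m\nu^2\xi_k^2/2}.$$

*For Gaussian noise, $\nu^2=\exp(-\pi^2\psi/\mathrm{SNR})$, where $\mathrm{SNR}=\lambda^2k/\sigma^2$.*

**Remark 1.** This is (1) with $m$ replaced by $m\nu^2/4$. Suppose that the noise is Gaussian, $\gamma\le1/2$, $\psi$ stays in a compact subset of $(0,\infty)$, and the SNR is bounded away from zero. For $\epsilon\le1$, the bound is then $2e^{-c\epsilon^2m}$, with $c$ depending on these restrictions. The estimator is weakly consistent whenever $m\to\infty$. By the Borel–Cantelli lemma, it is strongly consistent as $k\to\infty$ whenever $m/\log k\to\infty$.

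**Remark 2.** For an arbitrary non-zero $x$, we have $\mathbb E\cos(ty_i)=\nu(1-\gamma)^{k_*}$, where

$$k_*=\sum_j\frac{\log\big(1-\gamma(1-\varphi(x_j/\lambda))\big)}{\log(1-\gamma)}.$$

Theorem 1 holds with $k_*$ in place of $k$, by the same proof. Let $k_1$ count the entries of magnitude at least $\lambda$. Concavity of the logarithm gives

$$k_1\le k_*\le k_1+\frac{\pi^2}{2\lambda^2}\sum_{|x_j|<\lambda}x_j^2.$$

The estimator therefore also counts the large entries of a compressible signal whose remaining energy is small compared with $\lambda^2k_1$.

**Remark 3.** With the Gaussian ensemble and Gaussian noise, one can use (4) at any frequency $t$. The estimator then targets a number between $k(1-b/(1-\gamma))$ and $k$, where $b=e^{-t^2\lambda^2/(2\gamma)}$. For fixed $\psi$ and SNR and $\gamma\le1/2$, its random error is $O_{\mathbb P}(e^{\sigma^2t^2/2}/\sqrt m)$. Choosing $t^2=\log m/(\sigma^2+\lambda^2/\gamma)$ gives relative error

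$$O_{\mathbb P}\big(m^{-\mathrm{SNR}/(2(\mathrm{SNR}+\psi))}\big).$$

So the matrices of [1] also admit a consistent estimator in noise. Band-limited entries remove the bias and give the exponent $1/2$.

## 5 Method: the optimal number of measurements

### 5.1 A multiscale estimator

To cover the range $[K_0,K]$, we use several densities. At low SNR, we repeat rows and average their outputs. Zero rows calibrate the noise.

For $l=0,\dots,L$, where $L=\lfloor\log_2(K/K_0)\rfloor$, put

$$K_l=2^lK_0,\qquad\gamma_l=1-e^{-1/K_l},\qquad t_l=\frac{\pi\sqrt{\gamma_l}}{\lambda},\qquad R_l=\max\left\{1,\left\lceil\frac{100\cdot2^{-l/2}}{S}\right\rceil\right\}.$$

**Algorithm 1** (with an integer parameter $M$)

1. For each $l$, draw $M$ independent rows from the $\gamma_l$-sparsified band-limited ensemble. Use each row $R_l$ times and average its outputs. Let $\hat C_l$ be the mean of $\cos(t_l\,\cdot)$ over these $M$ averages.
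2. Compute $\hat\nu_l$ in the same way from $M$ groups of $R_l$ zero rows.
3. Let $\hat l$ be the largest $l$ with $\hat C_l\le3/4$, or $0$ if there is none.
4. Return $\hat k=-K_{\hat l}\log(\hat C_{\hat l}/\hat\nu_{\hat l})$, or $0$ if this is undefined.

The estimator takes $O(m)$ arithmetic operations and does not use the entries of $A$.

**Theorem 2.** *Let $0<\epsilon<1$ and $0<\delta\le1/2$. Let the noise be i.i.d. with mean zero and variance at most $\sigma^2$, its law being otherwise unknown. With $M=\lceil C\epsilon^{-2}\log(1/\delta)\rceil$, Algorithm 1 is $(\epsilon,\delta)$-accurate. It satisfies $\mathbb EA_{ij}^2\le1$ and uses*

$$m\le C\,\frac{\log(1/\delta)}{\epsilon^2}\left(\log\frac{2K}{K_0}+\frac1S\right)$$

*measurements.*

### 5.2 A lower bound for all sensing matrices

The lower bounds assume

$$0<\epsilon\le\frac1{100},\qquad0<\delta\le\frac1{16},\qquad2K_0\le K\le n,\qquad K_0\ge\frac{5\log(1/\delta)}{\epsilon^2}.\tag{5}$$

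**Theorem 3.** *Assume (5) and $\eta\sim\mathcal N(0,\sigma^2I)$, with $\sigma\ge0$. Every $(\epsilon,\delta)$-accurate scheme satisfying (2) has*

$$m\ge c\,\frac{\log(1/\delta)}{\epsilon^2}\left(\log\frac{2K}{K_0}+\frac1S\right).$$

*Consequently,*

$$m^\star\asymp\frac{\log(1/\delta)}{\epsilon^2}\left(\log\frac{2K}{K_0}+\frac{\sigma^2}{\lambda^2K_0}\right).\tag{6}$$

The sufficient conditions for weak consistency in [1] can now be replaced by a characterization.

**Corollary 1.** *Consider a sequence of problems with Gaussian noise, $K_0\to\infty$ and $2K_0\le K\le n$. There are schemes satisfying (2) that are weakly consistent uniformly over $\mathcal X$ if and only if*

$$\frac{m}{\log(2K/K_0)+1/S}\longrightarrow\infty.$$

### 5.3 Matrices with independent entries

Repeating rows makes the entries of $A$ dependent. At low SNR, some dependence is necessary to attain (6). Let $m^\star_{\rm ind}$ be defined as $m^\star$, but with $A$ required to have independent centered entries of variance at most one.

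**Theorem 4.** *Assume (5), $K=2K_0$, Gaussian noise of known variance $\sigma^2>0$, and $n\ge\sigma^2/\lambda^2$. Then*

$$m^\star_{\rm ind}\asymp\frac{\log(1/\delta)}{\epsilon^2}\cdot\frac{\max\{1,\log(1/S)\}}{\min\{1,S\}}.$$

*The upper bound is attained by a single band-limited ensemble and an estimator that uses one bit of each measurement.*

## 6 Results and discussion

The two terms of (6) separate the cost of not knowing the order of magnitude of $k$ from the cost of noise. If $S\ge1$, noise changes $m^\star$ by at most a constant factor. If $K=2K_0$, which corresponds to the tuning $\psi=\Theta(1)$ in [1], then

$$m^\star\asymp\epsilon^{-2}\log(1/\delta)\,(1+1/S).$$

At fixed $S$, this does not grow with $n$ or $k$.

The two terms come from different signals. The noise term is already forced by signals with entries in $\{0,\lambda,2\lambda\}$. Our proof of the logarithmic term uses signals of very large dynamic range, so it does not extend to classes with bounded amplitudes.

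The results have some limits. The constants are not optimized, and the lower bounds concern non-adaptive measurements under (5). We do not determine the best rate for the Gaussian ensemble at fixed $\psi$, nor do we study reconstruction with the band-limited ensemble.

## 7 Conclusions

Given a lower bound on the non-zero amplitudes, a change in the law of the matrix entries makes the two-component model exact after folding. This yields a closed-form sparsity estimator with exponential error bounds in noise. Under Gaussian noise and (5), its multiscale version uses the optimal number of measurements, up to a universal constant, among all non-adaptive schemes of the same power.

## Appendix

### Proofs of results in Section 4

#### Proof of Proposition 1

Condition on the positions of the non-zero entries of row $i$. Let $H$ be their intersection with the support of $x$. With probability $1-p_k$, the set $H$ is empty and $y_i=\eta_i$.

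Otherwise, for every integer $r\ne0$,

$$\mathbb E\big[e^{\mathrm irty_i}\mid H\big]=\mathbb E\big[e^{\mathrm irt\eta_i}\big]\prod_{j\in H}\varphi(rx_j/\lambda)=0,$$

because $|rx_j/\lambda|\ge1$. A law on the circle whose non-zero Fourier coefficients all vanish is uniform. This proves (3), and the formula for $\mathbb E\cos(ty_i)$ follows. ∎

#### Proof of Theorem 1

The event $e(k,\hat k)\le\epsilon$ holds whenever

$$(1-p_k)^{1+\epsilon}\le\hat C/\nu\le(1-p_k)^{1-\epsilon}.$$

Since $u^{-1}-1\ge1-u$ for $u>0$, it suffices that $|\hat C-\nu(1-p_k)|\le\nu\xi_k$. The variables $\cos(ty_i)$ are independent, lie in $[-1,1]$, and have mean $\nu(1-p_k)$. Hoeffding's inequality gives the bound. For Gaussian noise, $\nu=e^{-t^2\sigma^2/2}$. ∎

### Proofs of results in Section 5

#### Proof of Theorem 2

Every entry has second moment zero or one. The number of rows is

$$2M\sum_{l=0}^LR_l\le2M(L+1+350/S),$$

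as required.

Let $\bar\eta_l$ be an average of $R_l$ noise samples, and put $\nu_l=\mathbb E\cos(t_l\bar\eta_l)$. Since $\gamma_l\le1/K_l$,

$$1-\nu_l\le\frac{t_l^2\sigma^2}{2R_l}\le\frac{2^{-l/2}}{20}.$$

Proposition 1 gives $\mathbb E\hat C_l=\nu_le^{-k/K_l}$, and clearly $\mathbb E\hat\nu_l=\nu_l$. Choose $l^*\in\{0,\dots,L\}$ with $K_{l^*}\le k<2K_{l^*}$.

*Levels far above $l^*$.* For $l=l^*+d$ with $d\ge6$,

$$1-\mathbb E\hat C_l\le\frac{2^{-d/2}}{20}+2^{1-d}\le0.3\cdot2^{-d/2}.$$

The quantity $(1-\hat C_l)/2$ is an average of $M$ independent variables in $[0,1]$, with mean $\mu\le0.15\cdot2^{-d/2}$. Chernoff's bound gives

$$\mathbb P(\hat C_l\le3/4)\le(8e\mu)^{M/8}\le2^{(2-d/2)M/8}.$$

For $M\ge16$, the sum over $d\ge6$ is at most $2^{1-M/8}$.

*Levels near $l^*$.* Put $s=\epsilon/1024$. By Hoeffding's inequality, except with probability $24e^{-Ms^2/2}$,

$$|\hat C_l-\mathbb E\hat C_l|\le s\quad\text{and}\quad|\hat\nu_l-\nu_l|\le s\qquad\text{for }l^*\le l\le\min\{L,l^*+5\}.$$

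In that case $\hat C_{l^*}\le e^{-1}+s<3/4$, so $\hat l\ge l^*$.

Outside the two exceptional events, we therefore have $l^*\le\hat l\le l^*+5$. At each of these levels, $K_l\le32k$, $\nu_l\ge19/20$ and $\mathbb E\hat C_l\ge1/8$. Using $|\log(1+u)|\le2|u|$ for $|u|\le1/2$, we obtain

$$|\hat k-k|\le K_{\hat l}(16s+3s)\le608\,sk\le\epsilon k.$$

The total exceptional probability is at most $\delta$ for the stated $M$. ∎

#### Two lemmas for the lower bounds

From now on, assume (5) and Gaussian noise, and put $\beta=20\epsilon\le1/5$. All priors on $x$ are independent of $A$ and $\eta$.

**Lemma 1.** *Fix an $(\epsilon,\delta)$-accurate scheme. Let $\Pi_0,\Pi_1$ be priors under which $\|x\|_0$ is binomial, with means satisfying*

$$1.05K_0\le\kappa_0,\qquad(1+4.2\epsilon)\kappa_0\le\kappa_1\le0.9K.$$

*Suppose that, under each prior, a non-zero entry of magnitude below $\lambda$ occurs with probability at most $\delta/2$. If $Q_i$ is within total variation distance $\delta$ of the law of $(A,y)$ under $\Pi_i$, then*

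$$D(Q_0\|Q_1)\ge\tfrac1{10}\log(1/\delta).$$

*Proof.* By Chernoff's bound and (5), the inequality $|\|x\|_0-\kappa_i|\le\epsilon\kappa_i$ fails with probability at most $2e^{-\epsilon^2K_0/3}\le\delta/2$. Hence, with probability at least $1-\delta$, it holds and $x\in\mathcal X$.

Also $(1+\epsilon)^2\kappa_0<(1-\epsilon)^2\kappa_1$. The test that chooses $1$ when $\hat k>(1+\epsilon)^2\kappa_0$ therefore errs with probability at most $2\delta$ under each prior, and at most $3\delta$ under each $Q_i$.

The two error probabilities of any test sum to at least $\frac12e^{-D(Q_0\|Q_1)}$ [17, Theorem 2.2]. Thus $D(Q_0\|Q_1)\ge\log(1/(12\delta))$, which implies the claim for $\delta\le1/16$. ∎

We use the following form of the Benamou–Brenier bound [18, Theorem 8.3.1]. Let $(\mu_s)_{s\in[0,1]}$ be a weakly continuous family of probability measures with finite second moments. Suppose that it solves $\partial_s\mu_s+\nabla\cdot(w_s\mu_s)=0$ in the sense of distributions, for a Borel field $w$. Then

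$$W_2(\mu_0,\mu_1)\le\int_0^1\|w_s\|_{L^2(\mu_s)}\,ds.$$

For the next lemma, assume $\sigma>0$. Let $\Pi_s$, $0\le s\le1$, have i.i.d. coordinates on a fixed finite set, with probabilities affine in $s$. Let $D_1$ be the divergence of one coordinate under $\Pi_0$ from its law under $\Pi_1$.

Fix $A$ and $J\subseteq\{1,\dots,n\}$. Write $\eta=\eta'+\eta''$, with independent $\mathcal N(0,\sigma^2I/2)$ summands, and put

$$Y_s=\sum_{j\in J}x_ja_j+\eta',\qquad x\sim\Pi_s.$$

**Lemma 2.** *Suppose that there are random vectors $U_s$, measurable functions of $(s,x,\eta')$, with $\mathbb E\|U_s\|^2\le B^2$ and*

$$\frac d{ds}\mathbb Ef(Y_s)=\mathbb E\langle U_s,\nabla f(Y_s)\rangle\qquad\text{for all }f\in C_c^\infty(\mathbb R^m).\tag{7}$$

*Then, for this fixed $A$, the divergence of the law of $y$ under $\Pi_0$ from its law under $\Pi_1$ is at most*

$$(n-|J|)D_1+B^2/\sigma^2.$$

*Proof.* Equation (7) is the continuity equation with field $w_s(u)=\mathbb E[U_s\mid Y_s=u]$. By Jensen's inequality, this field has $L^2$ norm at most $B$. Hence $Y_0$ and $Y_1$ have a coupling with $\mathbb E\|Y_0-Y_1\|^2\le B^2$.

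Two Gaussians with covariance $\sigma^2I/2$ and means $u,u'$ have divergence $\|u-u'\|^2/\sigma^2$. Joint convexity of the divergence, applied to the coupling, gives

$$D\big(\mathrm{Law}(Y_0+\eta'')\,\|\,\mathrm{Law}(Y_1+\eta'')\big)\le B^2/\sigma^2.$$

Finally, $y$ is a function of the independent pair $\big((x_j)_{j\notin J},\,Y_s+\eta''\big)$. Additivity and data processing complete the proof. ∎

In both applications of Lemma 2, we write

$$v_j=\lambda a_j,\qquad\theta_j=\|v_j\|/\sigma,\qquad\rho_{ij}=\langle v_i,v_j\rangle/\sigma^2,\qquad Y_s^j=Y_s-x_ja_j,$$

and

$$Z_j(r)=\exp\big(2r\langle v_j,\eta'\rangle/\sigma^2-r^2\theta_j^2\big).$$

For bounded $G$, the Gaussian shift formula gives

$$\mathbb EG(x,\eta'+rv_j)=\mathbb E[G(x,\eta')Z_j(r)],\qquad\mathbb E[Z_i(r)Z_j(r')]=e^{2rr'\rho_{ij}}.\tag{8}$$

Both applications also use priors with

$$p=\frac{5K_0}{8n}\le\frac5{16},\qquad p_0:=\mathbb P(x_j=0)=1-p(2+\beta s)\ge\frac5{16}.\tag{9}$$

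Then $\kappa_0=1.25K_0$ and $\kappa_1=(1+10\epsilon)\kappa_0\le0.9K$, as Lemma 1 requires.

#### Proof of Theorem 3

We prove the two terms separately. Their maximum is at least half their sum.

**The noise term.** Assume $\sigma>0$. Let $\Pi_s$ satisfy (9), with

$$p_1:=\mathbb P(x_j=\lambda)=p(1+2\beta s),\qquad p_2:=\mathbb P(x_j=2\lambda)=p(1-\beta s).$$

The sparsity increases along this path, while $\mathbb Ex_j$ stays fixed. Bounding the divergence by the $\chi^2$ distance gives $D_1\le7\beta^2p$.

Fix $A$, and take $J=\{j:\theta_j\le1\}$. Differentiating the product law gives

$$\frac d{ds}\mathbb Ef(Y_s)=\beta p\sum_{j\in J}\mathbb E\big[2f(Y_s^j+v_j)-f(Y_s^j+2v_j)-f(Y_s^j)\big].\tag{10}$$

Define

$$\chi_j=\frac{\mathbb 1(x_j=2\lambda)}{p_2}-\frac{\mathbb 1(x_j=\lambda)}{p_1}.$$

For bounded $h$ and $j\in J$,

$$\mathbb E[\chi_jh(Y_s)]=\mathbb E\big[h(Y_s^j+2v_j)-h(Y_s^j+v_j)\big].$$

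Taking $h(u)=f(u-v_j)-f(u)$ shows that the $j$th expectation in (10) equals

$$\mathbb E\big[\chi_j(f(Y_s-v_j)-f(Y_s))\big]=-\int_0^1\mathbb E\big[\chi_j\langle v_j,\nabla f(Y_s-rv_j)\rangle\big]\,dr.$$

By (8), equation (7) therefore holds with

$$U_s=-\beta p\sum_{j\in J}\chi_jv_j\int_0^1Z_j(-r)\,dr.$$

The variables $\chi_j$ are centered, mutually independent, and independent of $\eta'$. All cross terms in $\mathbb E\|U_s\|^2$ thus vanish, whatever the correlations between the columns. Moreover,

$$\mathbb E\chi_j^2=\frac1{p_1}+\frac1{p_2}\le\frac{2.25}p,\qquad\mathbb EZ_j(-r)^2\le e^2\quad(j\in J).$$

It follows that

$$\mathbb E\|U_s\|^2\le17\beta^2p\,\sigma^2\sum_{j\in J}\theta_j^2.$$

Since $\theta_j>1$ outside $J$, Lemma 2 bounds the conditional divergence by

$$17\beta^2p\sum_{j=1}^n\theta_j^2=17\beta^2p\,\frac{\lambda^2\|A\|_F^2}{\sigma^2}.$$

Average over $A$, using (2) and $pn\le K_0$. The laws of $(A,y)$ have divergence at most $17\beta^2mS$. Lemma 1 yields

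$$m\ge c\,\epsilon^{-2}\log(1/\delta)/S.$$

**The logarithmic term.** Give the coordinates independent arrival times $\tau_j$, each with hazard rate $1/n$. Call an arrival a *pivot* if its column lies outside the span of the columns that arrived earlier. There are at most $m$ pivots.

For $l=0,\dots,L-1$, put $T_l=1.5\cdot2^lK_0$. The intervals $(T_l/2,T_l]$ are disjoint. Hence one of them, denoted $I=(T/2,T]$, contains at most $m/L$ pivots in expectation. The expectation includes $A$, so $I$ is deterministic.

Under hypothesis $0$, keep the above hazard rate. Under hypothesis $1$, raise it to $(1+\beta)/n$ on $I$. Under both, set

$$x_j=\mathbb 1(\tau_j\le T)\,s_jg_j,\qquad s_j=e^{\Lambda(2-\tau_j/T)},$$

where the $g_j$ are independent standard Gaussians and $\Lambda$ will be large.

With $d(u)=n(1-e^{-u/n})$, the support sizes are binomial with means

$$\kappa_0=d(T),\qquad\kappa_1=d((1+10\epsilon)T).$$

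Since $1.5K_0\le T\le0.75K\le0.75n$, we have $\kappa_0\ge0.7T\ge1.05K_0$ and $\kappa_1\le0.825K$. In addition,

$$\kappa_1-\kappa_0\ge10\epsilon Te^{-0.825}\ge4.2\epsilon\kappa_0.$$

The probability of a non-zero entry below $\lambda$ tends to zero as $\Lambda\to\infty$. The priors thus satisfy the assumptions of Lemma 1 for large $\Lambda$.

Let $P$ be the set of pivots up to time $T$. Each other column arriving by time $T$ has an expansion $a_i=\sum_jc_{ij}a_j$ in the pivots preceding it. Therefore

$$Ax=\sum_{j\in P}s_j(g_j+\Delta_j)a_j,\qquad\Delta_j=\sum_{i\notin P:\ \tau_j<\tau_i\le T}c_{ij}g_i\,e^{-\Lambda(\tau_i-\tau_j)/T}.$$

Condition on $A$, the arrival times, and $(g_i)_{i\notin P}$. The vector $(g_j+\Delta_j)_{j\in P}$ is then a standard Gaussian shifted by $\Delta$. Removing the shift changes its law by at most $\min\{1,\|\Delta\|\}$ in total variation.

As $\Lambda\to\infty$, we have $\Delta\to0$ almost surely. By dominated convergence, for large $\Lambda$ the law of $(A,y)$ under hypothesis $i$ is within $\delta$ of the law $Q_i$ of

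$$\Big(A,\ \sum_{j\in P}s_jg_ja_j+\eta\Big).$$

This pair is generated from $A$ and the identities and times of the pivots, by the same random mechanism under both hypotheses.

Given $A$, the pivot history is a Markov jump process. Every column outside the current span has yet to arrive, and it arrives at the prescribed hazard rate. Let $q(u)$ be the fraction of columns outside the span just before time $u$, and let $N_I$ count the pivots in $I$. The likelihood ratio of hypothesis $1$ to hypothesis $0$ for this process is

$$(1+\beta)^{N_I}\exp\Big(-\beta\int_Iq(u)\,du\Big).$$

Under hypothesis $0$, $\mathbb E\int_Iq(u)\,du=\mathbb EN_I\le m/L$. Data processing gives

$$D(Q_0\|Q_1)\le(\beta-\log(1+\beta))\frac mL\le\frac{\beta^2m}{2L}.$$

Lemma 1 now yields $m\ge cL\epsilon^{-2}\log(1/\delta)$. Since $K\ge2K_0$, we have $L\asymp\log(2K/K_0)$.

This proves the lower bound, and Theorem 2 gives (6). ∎

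#### Proof of Corollary 1

If the ratio diverges, apply Theorem 2 with $\epsilon,\delta\to0$ slowly enough, and pad the matrix with zero rows.

Conversely, fix $\epsilon\le1/100$ and $\delta=1/16$. Uniformly consistent schemes are eventually $(\epsilon,\delta)$-accurate, and (5) eventually holds. By Theorem 3, the lower limit of the ratio is at least $c/\epsilon^2$. Now let $\epsilon\to0$. ∎

#### Proof of Theorem 4

Put $\ell=\max\{1,\log(1/S)\}$.

**Upper bound.** Use the band-limited ensemble with

$$\gamma=\frac{\psi_0}{K_0},\qquad\psi_0=\frac{\min\{1,S\}}{16\ell}.$$

Let $b_i=\mathbb 1(\cos(ty_i)<0)$ and $q=\mathbb P(\cos(t\eta_1)<0)$. The Gaussian tail bound gives

$$q\le\mathbb P\Big(|\eta_1|>\frac\lambda{2\sqrt\gamma}\Big)\le e^{-S/(8\psi_0)}\le e^{-2\ell}\le\min\{1/4,\,16\psi_0\}.$$

Also $p_k\le\gamma k\le2\psi_0\le1/8$. By Proposition 1,

$$\mathbb Eb_i=q+p_k(1/2-q)\le17\psi_0.$$

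Let $\bar b$ be the average of the $b_i$, and define

$$\hat p=\frac{\bar b-q}{1/2-q},\qquad\hat k=\frac{\log(1-\hat p)}{\log(1-\gamma)},$$

with $\hat k=0$ if $\hat p\ge1$.

By Bernstein's inequality, $|\bar b-\mathbb Eb_1|\le\epsilon\psi_0/8$ except with probability $2e^{-c\epsilon^2\psi_0m}$. On this event, $|\hat p-p_k|\le\epsilon\psi_0/2$ and $\hat p\le1/2$. Consequently,

$$|\log(1-\hat p)-\log(1-p_k)|\le\epsilon\psi_0\le\epsilon k\,|\log(1-\gamma)|.$$

Thus $m=\lceil C\epsilon^{-2}\log(1/\delta)/\psi_0\rceil$ measurements suffice.

**Lower bound.** For $S\ge e^{-4}$, the claim follows from Theorem 3. Assume $S<e^{-4}$, and put $H=\ell/4$.

Let $\Pi_s$ satisfy (9), with each of the values $\pm\lambda$ having probability $p(1+\beta s/2)$. The $\chi^2$ bound gives $D_1\le2\beta^2p$.

Fix $A$, and take $J=\{j:\theta_j^2\le H\}$. This time,

$$\frac d{ds}\mathbb Ef(Y_s)=\frac{\beta p}2\sum_{j\in J}\mathbb E\big[f(Y_s^j+v_j)+f(Y_s^j-v_j)-2f(Y_s^j)\big].$$

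On the event $x_j=0$, we have $Y_s^j=Y_s$. Integrating $\nabla f$ along the two segments and applying (8), we obtain (7) with

$$U_s=\frac{\beta p}2\sum_{j\in J}\frac{\mathbb 1(x_j=0)}{p_0}\,v_j\int_0^1\big(Z_j(r)-Z_j(-r)\big)\,dr.$$

By (8),

$$\mathbb E\big[(Z_i(r)-Z_i(-r))(Z_j(r')-Z_j(-r'))\big]=4\sinh(2rr'\rho_{ij}).$$

Every term in the expansion of $\mathbb E\|U_s\|^2$ is therefore non-negative. Since $|\rho_{ij}|\le H$ for $i,j\in J$,

$$\frac{\mathbb E\|U_s\|^2}{\sigma^2}\le\frac{\beta^2p^2}{p_0^2}\sum_{i,j\in J}\rho_{ij}\sinh(2\rho_{ij})\le C\beta^2p^2e^{2H}\sum_{i,j\in J}\rho_{ij}^2.$$

We now average over $A$, bounding three quantities.

- For $i\ne j$, independence and centering of the entries give $\mathbb E\rho_{ij}^2\le m\lambda^4/\sigma^4$. Hence $p^2\,\mathbb E\sum_{i\ne j}\rho_{ij}^2\le mS^2$.
- For $j\in J$, we have $\rho_{jj}^2\le H\theta_j^2$. The assumption $n\ge\sigma^2/\lambda^2$ gives $p\le S$. Hence $p^2\,\mathbb E\sum_{j\in J}\rho_{jj}^2\le pHmS\le HmS^2$.
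- Since $n-|J|\le\sum_j\theta_j^2/H$, we have $p\,\mathbb E(n-|J|)\le mS/H$.

Use Lemma 2 and $e^{2H}=S^{-1/2}$. The divergence between the two laws of $(A,y)$ is at most

$$C\beta^2m\left(\frac SH+(1+H)S^{3/2}\right)\le C\beta^2\,\frac{mS}{\ell}.$$

Lemma 1 gives $m\ge c\,\epsilon^{-2}\log(1/\delta)\,\ell/S$. ∎
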